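# Data-driven synthesis of safe controllers via density certificates, with sample complexity nearly linear in the template size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon safety synthesis for an unknown discrete-time stochastic system that can be initialized at chosen states. Standard scenario programs for barrier certificates need Lipschitz constants and a number of samples exponential in the dimension. We show that neither is needed for the dual object, a density certificate. Suppose that a given convex template, with $d$ coefficients and mass at most $M$, contains a density certificate bounding the probability of failure within $H$ steps by $\rho$. We give an algorithm that, with high confidence, returns a randomized controller with failure probability at most $\rho+\epsilon$ from $\tilde O(dMH^3(\rho+\epsilon)/\epsilon^2)$ adaptively collected transitions. The dynamics need only be measurable, the noise distribution is arbitrary, and no class of barrier or value functions is used. The dimension enters only through the template. For $M=1$, $\epsilon\le\rho\le1/10$ and $H\ge40$, we construct templates on which the bound is optimal up to logarithmic factors. The algorithm does not return a certificate, and we prove that in general no algorithm can. We also treat finite non-convex templates and give two analytical case studies.

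## 1 Introduction

Barrier certificates prove the safety of a stochastic system through inequalities that hold at every state [1]. When the model is unknown, these inequalities must be established from data. Salamati, Lavaei, Soudjani and Zamani [2] impose them at sampled points and use a Lipschitz constant to cover the remaining ones. For $n$ states and $m$ inputs, their synthesis procedure needs a number of samples that grows like the inverse feasibility margin to the power $n+m$, even if the certificate has only a few coefficients.

One would like the amount of data to be governed by the size of the certificate. For barrier certificates this is impossible in general, already for quadratic ones (Proposition 2). We show that it is possible for density certificates, which bound the distribution of the closed-loop state.

**Related Literature.** A survey of data-driven certificates is given in [3]. The guarantees of [2] rest on the scenario bounds of [4]. Recent work exploits additional structure such as monotonicity [5], or derives PAC guarantees from samples of the disturbance [6].

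Occupation measures turn stochastic control into a linear program [7]. Density functions were introduced as duals of Lyapunov functions in [8] and applied to safety in [9]. The data-driven version in [10] assumes a finitely parameterized vector field.

The closest result to ours is [11], which competes with the best approximate occupation measure in a low-dimensional family. It evaluates the flow constraints from known transition probabilities, which a black-box simulator does not supply. Model-free results pair a density class with a class of value functions [12, 13], or assume a low-rank transition kernel [14]. A linear class containing the optimal action-value function does not suffice for polynomial sample complexity [15]. Neither does a policy class together with a well-covering restart distribution [16]. To our knowledge, no earlier polynomial bound assumes only that one density certificate lies in a convex template.

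Several of our ingredients are known. Testing flow constraints against the value function of the current controller is used in the analyses of [17, 18]. Estimating advantages by restarted runs appears in [19]. The two update rules come from [20] and [21]. Our lower bounds use combination locks with hidden decoy states, in the spirit of [16, 22].

**Contributions.** Our main result, Theorem 2, shows that one can nearly match the guarantee of the best density certificate in a convex template. The number of samples is nearly linear in the number of coefficients, and it scales as $1/\epsilon$ when $\rho$ is of order $\epsilon$. Theorem 3 covers finite templates. Theorem 4 gives lower bounds that match both results up to logarithmic factors in the range stated there.

The hypotheses differ from those of [2]. Our data consist of adaptively chosen runs, and our controller is randomized. The a priori guarantee is relative to the best certificate in the template, and a given system may have no good certificate in a small template. Proposition 1 shows that both adaptivity and the ability to initialize the system are necessary.

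**Outline.** Section 2 introduces the problem and density certificates. Section 3 presents the algorithm, and Section 4 proves its guarantee. Section 5 treats non-convex templates. Section 6 contains the lower bounds, Section 7 the case studies, and Section 8 the conclusion.

## 2 Preliminaries and Problem Statement

### 2.1 Notations and Preliminaries

All sets are Borel and all maps are measurable. For a finite signed measure $\lambda$, we write $\lambda^+$ for its positive part and $\|\lambda\|$ for its total variation norm. For a vector, $\|\cdot\|$ is the Euclidean norm. Logarithms are natural, and $\tilde O$ hides logarithmic factors. In a sequential procedure, $\mathbb E_i$ denotes expectation conditioned on everything before round $i$. We use the following standard inequality.

**Lemma 1.** Let $s>0$ and let $\xi_1,\dots,\xi_N$ be bounded adapted random variables with $\xi_i\le1/s$. With probability at least $1-\beta$,
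$$\sum_i\xi_i\le\sum_i\big(\mathbb E_i\xi_i+s\,\mathbb E_i\xi_i^2\big)+\frac{\log(1/\beta)}s .$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb E_ie^{s\xi_i}\le\exp(s\mathbb E_i\xi_i+s^2\mathbb E_i\xi_i^2)$. Hence $\exp\sum_i(s\xi_i-s\mathbb E_i\xi_i-s^2\mathbb E_i\xi_i^2)$ has mean at most one. Apply Markov's inequality. ∎

### 2.2 System Definition

**Definition 1.** A discrete-time stochastic control system $\mathcal S$ has a state set $X\subset\mathbb R^n$, an input set $U\subset\mathbb R^m$, and dynamics
$$x(t+1)=f(x(t),u(t),w(t)),$$
where the $w(t)$ are independent and identically distributed. We write $T(\cdot\mid x,u)$ for the law of $f(x,u,w)$.

Neither $f$ nor the law of $w$ is known. Collecting a *transition* means choosing $(x,u)$ and observing a fresh sample of $T(\cdot\mid x,u)$. The choice may depend on earlier observations.

A *controller* $\pi$ is a sequence of stochastic kernels $\pi_t(du\mid x)$. A *mixture* of controllers draws one of them at time zero and follows it throughout.

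### 2.3 Problem Statement

Fix a known unsafe set $X_u$, its complement $X_s:=X\setminus X_u$, and a horizon $H\ge1$.

**Definition 2.** The *risk* $r_\nu(\pi)$ is the probability that $x(t)\in X_u$ for some $t\le H$, when $x(0)$ has distribution $\nu$ and $\pi$ is applied.

**Problem 1.** Given a family $\mathcal I$ of initial distributions and numbers $\rho,\epsilon,\beta$, use transitions of $\mathcal S$ to construct a controller or mixture $\pi$ such that, with confidence $1-\beta$,
$$r_\nu(\pi)\le\rho+\epsilon\qquad\forall\nu\in\mathcal I .$$
Determine how many transitions are needed.

We solve this problem whenever a given template contains a certificate of level $\rho$, in the following sense.

### 2.4 Safety via Density Certificates

A *flow* is a sequence $\mu=(\mu_0,\dots,\mu_{H-1})$ of finite nonnegative measures on $X_s\times U$. We view the state marginal $\mu_t^X$ as a measure on $X$. The *controller of $\mu$* draws $u(t)$ from the conditional law of $u$ given $x$ under $\mu_t$.

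**Definition 3.** Given a flow $\mu$ and an initial distribution $\nu$, set $\lambda_0:=\nu$ and $\lambda_{t+1}:=\int T(\cdot\mid x,u)\,d\mu_t$, and define
$$R_\nu(\mu):=\sum_{t=0}^{H-1}(\lambda_t-\mu_t^X)^+(X)+\lambda_H(X_u).\tag{1}$$
The flow is a *density certificate of level $\rho$* if $R_\nu(\mu)\le\rho$ for all $\nu\in\mathcal I$.

Thus $R_\nu$ counts all arriving mass that is unsafe or is not covered by the flow. For example, suppose that the flow is time-invariant, that $\nu\le\mu_0^X$, that $\lambda_1\le\mu_0^X$ on $X_s$, and that $\lambda_1(X_u)\le c$. Then $R_\nu(\mu)\le cH$.

The function $R_\nu$ is convex. Since each $\mu_t$ enters two terms of (1),
$$|R_\nu(\mu)-R_\nu(\mu')|\le2\sum_t\|\mu_t-\mu_t'\|.\tag{2}$$

For a controller $\pi$, let $V_t^\pi(x)$ be the probability of visiting $X_u$ during times $t,\dots,H$ when $x(t)=x$. Let $Q_t^\pi(x,u):=\int V_{t+1}^\pi\,dT(\cdot\mid x,u)$. On $X_s$ we have $V_t^\pi(x)=\int Q_t^\pi(x,u)\,\pi_t(du\mid x)$. Therefore
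$$\int Q_t^\pi\,d\mu_t=\int V_t^\pi\,d\mu_t\qquad\text{if $\pi$ is the controller of $\mu$.}\tag{3}$$

**Lemma 2.** For every controller $\pi$, flow $\mu$, initial distribution $\nu$, and numbers $1=a_0\le\dots\le a_H$,
$$r_\nu(\pi)+\sum_{t=0}^{H-1}\int\big(a_{t+1}Q_t^\pi-a_tV_t^\pi\big)\,d\mu_t\le a_HR_\nu(\mu).$$

*Proof.* We have $r_\nu(\pi)=\int V_0^\pi d\lambda_0$ and $\int Q_t^\pi d\mu_t=\int V_{t+1}^\pi d\lambda_{t+1}$. Since $V_H^\pi$ is the indicator of $X_u$, the left side equals
$$\sum_{t=0}^{H-1}a_t\int V_t^\pi\,d(\lambda_t-\mu_t^X)+a_H\lambda_H(X_u).$$
The claim follows from $0\le a_tV_t^\pi\le a_H$. ∎

The next theorem is the classical soundness and completeness of occupation measures.

**Theorem 1.** The controller of a flow $\mu$ has risk at most $R_\nu(\mu)$. Conversely, for every $\pi$ and $\nu$ there is a flow with $\|\mu_t\|\le1$ and $R_\nu(\mu)=r_\nu(\pi)$.

*Proof.* For the first claim, use Lemma 2 with $a_t=1$, together with (3). For the second, let $\mu_t$ be the law of $(x(t),u(t))$ restricted to the event that $x(0),\dots,x(t)$ are safe. Then $\lambda_t=\mu_t^X$ on $X_s$, and $\lambda_t(X_u)$ is the probability of a first failure at time $t$. ∎

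## 3 Data-driven Controller Synthesis

Fix a $\sigma$-finite product measure $\sigma=\sigma_X\otimes\sigma_U$ on $X_s\times U$. If $\mu_t$ has density $p_t$ with respect to $\sigma$, its controller draws $u$ with $\sigma_U$-density proportional to $p_t(x,\cdot)$. Where the normalizing constant is zero or infinite, it applies a fixed input.

**Assumption 1.** The template consists of the flows $\mu_b$ with densities $b^\top\phi_t(x,u)$, for $b\in\Theta$. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and the $\phi_t$ are known integrable functions. For all $b\in\Theta$ and all $t$, we have $b^\top\phi_t\ge0$ and $\|\mu_{b,t}\|\le M$.

Finding the best certificate is the convex program $\min_{b\in\Theta}\sup_{\nu\in\mathcal I}R_\nu(\mu_b)$. In general this program cannot be solved from data (Proposition 1). We use Lemma 2 instead. If the current controller has a higher risk than a certificate guarantees, then the sum in Lemma 2 is negative at that certificate. This sum is linear in $b$, and it can be estimated by running the current controller.

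Fix $\alpha\in(0,1]$ and set
$$\delta:=\frac{\alpha}{3H},\qquad a_t:=1+3\delta t .$$
The slow growth of $a_t$ creates a slack that will absorb the variance of the estimates.

An *experiment* takes a controller $\pi$ and functions $e_t\ge0$ with $\kappa_t:=\int e_t\,d\sigma<\infty$. It has three steps.

1. Draw $t$ uniformly from $\{0,\dots,H-1\}$, and draw $z=(x,u)$ with density $e_t/\kappa_t$.
2. Start from $x$ at time $t$, apply $u$, and follow $\pi$ afterwards. Let $Y\in\{0,1\}$ indicate failure by time $H$.
3. Start from $x$ at time $t$ again and follow $\pi$ throughout. Let $Y'$ indicate failure by time $H$.

An experiment uses at most $2H$ transitions. For a flow $\mu$ whose densities $p_t$ vanish wherever $e_t$ does, define
$$Z:=(a_t+2\delta)Y-(a_t+\delta)Y',\qquad W(\mu):=H\kappa_t\frac{p_t(z)}{e_t(z)} .$$
If $\kappa_t=0$, no runs are made and all estimates are set to zero. Note that $|Z|\le2$. Define also
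$$S^\pi(\mu):=\sum_t\int(Q_t^\pi+V_t^\pi)\,d\mu_t,\qquad\Lambda^\pi(\mu):=\sum_t\int(a_{t+1}Q_t^\pi-a_tV_t^\pi)\,d\mu_t .$$
In this notation, Lemma 2 reads
$$r_\nu(\pi)\le(1+\alpha)R_\nu(\mu)-\Lambda^\pi(\mu)\qquad\forall\nu.\tag{4}$$

**Lemma 3.** An experiment has the following properties.

(a) $\mathbb E[W(\mu)Z]=\Lambda^\pi(\mu)-\delta S^\pi(\mu)$.

(b) If $\pi$ is the controller of $\mu$, then $\mathbb E[W(\mu)Z]=\delta S^\pi(\mu)/2$.

(c) If $W(\mu)\le L$, then $\mathbb E[(W(\mu)Z)^2]\le4L\,S^\pi(\mu)$.

*Proof.* For any bounded function $v$, we have $\mathbb E[W(\mu)v(t,z)]=\sum_t\int v(t,\cdot)\,d\mu_t$. Given $(t,z)$, the means of $Y$ and $Y'$ are $Q_t^\pi(z)$ and $V_t^\pi(x)$. Hence
$$\mathbb E[W(\mu)Z]=\sum_t\int\big((a_t+2\delta)Q_t^\pi-(a_t+\delta)V_t^\pi\big)\,d\mu_t .$$
This gives (a) because $a_{t+1}=a_t+3\delta$, and it gives (b) by (3). Part (c) follows from $Z^2\le4(Y+Y')$. ∎

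To update $b$, we use a $\vartheta$-self-concordant barrier $F$ for $\Theta$, with $\vartheta\ge1$. This is a tool from interior-point methods and is unrelated to barrier certificates. Every convex body in $\mathbb R^d$ has one with $\vartheta\le d$ [23].

Let $b_1$ minimize $F$. Let $\|v\|_b:=(v^\top\nabla^2F(b)v)^{1/2}$, with dual norm $\|\cdot\|_b^*$. For $b$ in the interior of $\Theta$ and $b'\in\Theta$, the following hold [24, Sections 4.1–4.2]:

- **(F1)** If $\|v\|_b\le1$, then $b+v\in\Theta$.
- **(F2)** $F(b')\ge F(b)+\nabla F(b)^\top(b'-b)+\omega(\|b'-b\|_b)$, where $\omega(r):=r-\log(1+r)$.
- **(F3)** $\nabla F(b)^\top(b'-b)\le\vartheta$. Integrating gives $F(b+s(b'-b))\le F(b)-\vartheta\log(1-s)$ for $0\le s<1$.
- **(F4)** $\|b'-b_1\|_{b_1}\le\vartheta+2\sqrt\vartheta$.

**Algorithm 1** (synthesis from a convex density template).

**Input:** the template, $F$, $\alpha\in(0,1]$ and $N\ge2$. Set $\eta:=\alpha/(156MH^2)$.

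For $i=1,\dots,N$:

1. Let $b_i$ minimize $\Phi_i(b):=F(b)+\eta\sum_{l<i}g_l^\top b$. Let $\pi^i$ be the controller of $\mu_{b_i}$.
2. Run one experiment with $\pi^i$ and $e_t:=(b_i+b_1)^\top\phi_t$.
3. Set $g_i:=H\kappa_tZ\,\phi_t(z)/e_t(z)$.

**Output:** the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^N$.

## 4 Safety Guarantee for the Unknown System

We can now state the main result.

**Theorem 2.** Let $\mathcal S$ be any system as in Definition 1, and let Assumption 1 hold. Fix $b\in\Theta$ and $\beta\in(0,1)$. With confidence at least $1-\beta$, the output of Algorithm 1 satisfies, simultaneously for all initial distributions $\nu$,
$$r_\nu(\bar\pi)\le(1+\alpha)R_\nu(\mu_b)+\frac{468\,\vartheta MH^2\log(2N/\beta)}{\alpha N}.$$

The algorithm knows neither $b$ nor $\nu$, so $b$ may be taken to be the best certificate for the true system.

*Proof.* Put $L:=2HM$, so that $\eta=\delta/(26L)$. Write $\zeta_i:=g_i^\top b_i$ and $\ell:=\log(2/\beta)$.

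*Step 1: size of the estimates.* Since $b'^\top\phi_t(z)\ge0$ for all $b'\in\Theta$, property (F1) gives
$$\|\phi_t(z)\|_{b_i}^*\le b_i^\top\phi_t(z).\tag{5}$$
In particular, $\phi_t$ vanishes wherever $e_t$ does. So Lemma 3 applies to every flow in the template, and $g_i^\top b'=W(\mu_{b'})Z$. By (F4) and (5) with $i=1$,
$$b^\top\phi_t\le(1+3\vartheta)\,b_1^\top\phi_t\le4\vartheta\,b_1^\top\phi_t .$$
Since $\kappa_t\le2M$, we obtain
$$W(\mu_{b_i})\le L,\qquad W(\mu_{b_1})\le L,\qquad W(\mu_b)\le4\vartheta L,\qquad\|g_i\|_{b_i}^*\le|\zeta_i|\le2L.\tag{6}$$
In particular $\eta|\zeta_i|\le1/2$.

*Step 2: a pathwise inequality.* This step is the argument of [20]. For $0\le s\le1/2$,
$$\sup_{r\ge0}\big(sr-\omega(r)\big)=-s-\log(1-s)\le s^2 .$$
Let $r:=\|b_{i+1}-b_i\|_{b_i}$. Since $\nabla\Phi_i(b_i)=0$, property (F2) and (6) give
$$\Phi_{i+1}(b_{i+1})\ge\Phi_i(b_i)+\omega(r)+\eta\zeta_i-\eta|\zeta_i|r\ge\Phi_i(b_i)+\eta\zeta_i-\eta^2\zeta_i^2 .$$
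Sum over $i$, and compare $b_{N+1}$ with $\tilde b:=(1-1/N)b+b_1/N$. By (F3), $F(\tilde b)-F(b_1)\le\vartheta\log N$. By (6), $|g_i^\top b_1|\le2L$. Therefore
$$\sum_i(\zeta_i-\eta\zeta_i^2)\le\Big(1-\frac1N\Big)\sum_ig_i^\top b+2L+\frac{\vartheta\log N}\eta.\tag{7}$$

*Step 3: the left side of (7).* Let $\xi_i:=-\zeta_i+\eta\zeta_i^2$. Then $|\xi_i|\le\frac32|\zeta_i|\le1/\eta$. By Lemma 3(b) and (c),
$$\mathbb E_i\xi_i+\eta\,\mathbb E_i\xi_i^2\le-\mathbb E_i\zeta_i+\tfrac{13}4\eta\,\mathbb E_i\zeta_i^2\le\Big(13\eta L-\frac\delta2\Big)S^{\pi^i}(\mu_{b_i})=0 .$$
Lemma 1 with $s=\eta$ shows that, with probability at least $1-\beta/2$,
$$\sum_i(\zeta_i-\eta\zeta_i^2)\ge-\ell/\eta.\tag{8}$$

*Step 4: the right side of (7).* Now let $\xi_i:=g_i^\top b$ and $s:=\eta/\vartheta$. By (6), $|\xi_i|\le8\vartheta L\le1/s$. By Lemma 3(a) and (c),
$$\mathbb E_i\xi_i+s\,\mathbb E_i\xi_i^2\le\Lambda^{\pi^i}(\mu_b)+(16\eta L-\delta)S^{\pi^i}(\mu_b)\le\Lambda^{\pi^i}(\mu_b).$$
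Hence, by Lemma 1, with probability at least $1-\beta/2$,
$$\sum_ig_i^\top b\le\sum_i\Lambda^{\pi^i}(\mu_b)+\vartheta\ell/\eta.\tag{9}$$

*Step 5: conclusion.* Suppose that (8) and (9) hold. Since $N\ge2$ and $4L\le\vartheta\log N/\eta$, inequalities (7) and (8) give
$$\sum_ig_i^\top b\ge-\frac{2\ell+3\vartheta\log N}{\eta}.$$
Together with (9), this yields
$$\sum_i\Lambda^{\pi^i}(\mu_b)\ge-\frac{3\vartheta\log(2N/\beta)}\eta .$$
This event does not involve $\nu$. Averaging (4) over $\pi^1,\dots,\pi^N$ completes the proof. ∎

**Corollary 1.** If the template contains a density certificate of level $\rho$, then Algorithm 1 solves Problem 1 with
$$\tilde O\big(dMH^3(\rho+\epsilon)/\epsilon^2\big)$$
transitions.

*Proof.* Take $\vartheta\le d$ and $\alpha=\epsilon/(2\rho+2\epsilon)$. Choose $N$ with $N\ge1872\,\vartheta MH^2(\rho+\epsilon)\epsilon^{-2}\log(2N/\beta)$. The algorithm uses at most $2HN$ transitions. ∎

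At the price of another factor of order $d$, each initial distribution may have its own certificate.

**Corollary 2.** Under Assumption 1, with confidence at least $1-\beta$, simultaneously for all $\nu$,
$$r_\nu(\bar\pi)\le(1+\alpha)\min_{b\in\Theta}R_\nu(\mu_b)+\frac{500\,\vartheta(d+1)MH^2\log(3N/\beta)}{\alpha N}.$$

*Proof.* The set $\Theta$ lies in the ball of radius $HM$ for the seminorm $\sum_t\|\mu_{b,t}\|$. It therefore has a net of radius $HM/N$ with at most $(3N)^d$ points. Apply Theorem 2 to each net point with confidence parameter $\beta/(3N)^d$, and use (2). ∎

Next we specialize to polynomials. Let $X_s$ and $U$ be bounded with nonempty interior, and let $\sigma$ be Lebesgue measure. Let $\varphi$ list the $D=\binom{n+m+k}{k}$ monomials in $(x,u)$ of degree at most $k$, and put $\Gamma:=\int\varphi\varphi^\top d\sigma$. The *sum-of-squares template* consists of the densities $\varphi^\top P_t\varphi$ with $P_t\succeq0$ and $\operatorname{tr}(P_t\Gamma)\le M$.

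**Corollary 3.** For this template, Theorem 2 holds with $\vartheta=H(D+1)$. If all $P_t$ are required to be equal, it holds with $\vartheta=D+1$. For fixed $k$, both are polynomial in $n+m$.

Suppose in addition that $M\ge1$ and that $\nu$ and all $T(\cdot\mid x,u)$ have Lebesgue densities. Let $\pi$ be any controller whose kernels have densities. Then, for the time-varying template, $\lim_{k\to\infty}\min_bR_\nu(\mu_b)\le r_\nu(\pi)$.

*Proof.* For each matrix use $-\log\det P-\log(M-\operatorname{tr}(P\Gamma))$, which has parameter $D+1$ [24]. For the second claim, the flow built from $\pi$ in Theorem 1 has densities $p_t$. Choose polynomials $q_t$ of $L^2$ norm at most one that converge to $\sqrt{p_t}$ in $L^2$. Then $q_t^2\to p_t$ in $L^1$, and (2) applies. ∎

**Remark 1.** A finite measure cannot cover a continuum of point masses. A set $X_{in}\subset X_s$ of initial states is handled by prescribing the first input $u_0$, shifting time by one, and taking $\mathcal I=\{T(\cdot\mid x,u_0):x\in X_{in}\}$. If the template contains a certificate for this family, the guarantee holds for every $x(0)\in X_{in}$.

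**Remark 2.** For a fixed $\nu$, the result can be validated without knowing whether a certificate exists. Let $\hat r$ be the failure frequency in $N'$ fresh runs of $\bar\pi$, and fix $s\in(0,1)$. Lemma 1, applied to the negated failure indicators, gives with confidence $1-\beta$
$$r_\nu(\bar\pi)\le\frac{1}{1-s}\Big(\hat r+\frac{\log(1/\beta)}{sN'}\Big).$$

## 5 Density Certificates in the Non-convex Setting

Now let $\{\mu_b\}_{b\in\Theta}$ be any finite family of flows with densities $p_{b,t}$, such as a net of a nonlinearly parameterized family. The role of the mass $M$ is taken by the mass of an envelope.

**Assumption 2.** There are known functions $e_t\ge\max_bp_{b,t}$ with $\int e_t\,d\sigma\le C$.

**Algorithm 2** (synthesis from a finite density template).

**Input:** the template, the envelopes, $\alpha\in(0,1]$ and $N$. Set $\eta:=\alpha/(24CH^2)$ and $v_1(b):=1$.

For $i=1,\dots,N$:

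1. Let $\pi^i$ be the controller of $\sum_bv_i(b)\mu_b$.
2. Run one experiment with $\pi^i$ and the envelopes $e_t$.
3. Set $v_{i+1}(b):=v_i(b)\big(1-\eta W(\mu_b)Z\big)$.

**Output:** the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^N$.

**Theorem 3.** Let $\mathcal S$ be any system, let Assumption 2 hold, and fix $b\in\Theta$. With confidence at least $1-\beta$, simultaneously for all $\nu$,
$$r_\nu(\bar\pi)\le(1+\alpha)R_\nu(\mu_b)+\frac{24\,CH^2\log(4|\Theta|/\beta^2)}{\alpha N}.$$

*Proof.* For every flow in the template we have $W\le HC$, and $\eta=\delta/(8HC)$. Hence $\eta|WZ|\le1/2$, and the weights stay positive.

The map $W$ is linear in the flow. Lemma 3(b) therefore shows that the total weight $\sum_{b'}v_i(b')$ is a supermartingale. So $v_{N+1}(b)\le2|\Theta|/\beta$ with probability at least $1-\beta/2$.

For $y\le1/2$ we have $1/(1-y)\le1+y+2y^2$. By Lemma 3(a) and (c),
$$\mathbb E_i\frac{v_i(b)}{v_{i+1}(b)}\le1+\eta\Lambda^{\pi^i}(\mu_b)+\eta(8\eta HC-\delta)S^{\pi^i}(\mu_b)\le\exp\big(\eta\Lambda^{\pi^i}(\mu_b)\big).$$
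Thus $\exp\big(-\eta\sum_i\Lambda^{\pi^i}(\mu_b)\big)/v_{N+1}(b)$ has mean at most one. It is at most $2/\beta$ with probability at least $1-\beta/2$.

On both events, $-\eta\sum_i\Lambda^{\pi^i}(\mu_b)\le\log(4|\Theta|/\beta^2)$. Averaging (4) completes the proof. ∎

## 6 Lower Bounds on the Number of Samples

A *method* is any randomized procedure that collects at most $\hat N$ transitions. Unless stated otherwise, it may choose them adaptively at arbitrary states. It may return any controller, including a history-dependent one.

### 6.1 Systems with Hidden Labels

Let $X$ consist of the *layers* $\{t\}\times[0,1]$, for $t=0,\dots,H$, and one unsafe point. We call the second coordinate the *tag*. Layer $H$ and the unsafe point are absorbing. Let $U=\{1,\dots,A\}$, and let $\mathcal I$ contain only the uniform distribution $\nu$ on layer $0$.

Each layer has finitely many *labels*, one of which is the *default*. We specify a system by its transitions between labels of consecutive layers, and realize it on $X$ as follows. Each non-default label receives $K$ independent uniform tags. All other tags in the layer carry the default label. A transition to a non-default label picks one of its $K$ tags uniformly. A transition to the default label picks a uniform tag in $[0,1]$.

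In the *ideal model*, every transition into the next layer returns a fresh uniform tag and secretly records its label. A state that has not been returned before has the default label.

**Lemma 4.** Averaged over the hidden tags, the law of the observations of a method is within $\hat N^2/K$ of its law in the ideal model, in total variation distance.

*Proof.* Generate each hidden tag only when its index in $\{1,\dots,K\}$ is first picked. A tag that has not yet been generated is independent of the past, so it coincides with a queried tag with probability zero. The two models therefore agree unless an index is picked twice. This has probability at most $\hat N^2/K$. ∎

In the constructions below, the success of a given output does not depend on the hidden tags. Letting $K\to\infty$, a method with confidence $1-\beta$ on every realization has the same confidence in the ideal model.

For $j\ge1$, let $\mathcal M_{A,j}$ be the template
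$$\mu_{b,t}=(\text{uniform law on layer }t)\otimes\sum_{u\in U}b_{t\bmod j,\,u}\,\delta_u,\qquad b\ge0,\quad\sum_ub_{l,u}\le1\ \ \forall l,$$
where $\delta_u$ is the point mass at $u$. It satisfies Assumption 1 with $d=Aj$ and $M=1$. A *key* $\theta=(\theta_0,\dots,\theta_{j-1})\in U^j$ determines the flow with $b_{l,u}=1$ if $u=\theta_l$, and $b_{l,u}=0$ otherwise. We call the input $\theta_{t\bmod j}$ *correct* in layer $t$.

### 6.2 Optimality of the Sample Complexity

**Theorem 4.** Let $A\ge2$, $H\ge40$, $0<\epsilon\le\rho\le1/10$ and $0<\beta\le1/4$. Let $j$ be the least integer with $A^{j-1}\ge H^2$. Suppose that a method solves Problem 1 for every system for which the flow of some key is a certificate of level $\rho$. Then
$$\hat N\ge10^{-4}\,\frac{AH^3\rho\log(1/\beta)}{\epsilon^2}.$$

Since $A=d/j$ and $j\le2+2\log_2H$, Corollary 1 is optimal on $\mathcal M_{A,j}$ up to logarithmic factors. The flows of the keys form a finite template with $C=A$ and $|\Theta|\le A^2H^2$. On that template, the sample size implied by Theorem 3 is optimal up to a constant factor when $\beta\le1/(AH)$.

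*Proof.* Let $h:=\lfloor H/2\rfloor$ and $\gamma:=4\epsilon/h$.

*Construction.* For each key $\theta$ we define a system $\mathcal S_\theta$. In layers $0,\dots,h$, the label $s$ records the layer of the first incorrect input. The default label is $s=h$. Thus an incorrect input at a default state of layer $t<h$ changes the label to $t$, and otherwise the label is kept.

From layer $h$ with label $s$, the next label is *doomed* with probability $\rho+\gamma(h-s)$, and default otherwise. All these probabilities lie in $[\rho,1/2]$. The label is then kept until layer $H-1$. From there, doomed states move to the unsafe point and the others move to layer $H$.

For the flow of $\theta$, the only nonzero term in (1) is the mass $\rho$ arriving at the doomed states of layer $h+1$. This flow is therefore a certificate of level $\rho$.

Let $\mathcal S_0$ be the same system with every input treated as incorrect. We work in the ideal model, with $\theta$ uniformly distributed. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $\theta$ and the record of the method under $\mathcal S_0$ and $\mathcal S_\theta$, respectively. Under $\mathbb P_0$, the record is independent of $\theta$.

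*Runs of correct inputs.* Fix any inputs for layers $t_0,\dots,h-1$, and let $G$ be the length of their correct prefix. For a uniform key, $\Pr(G\ge k)\le A^{-\min(k,j)}$. Hence
$$\mathbb EG\le\mathbb EG^2\le\sum_{k\ge1}(2k-1)A^{-k}+h^2A^{-j}\le\frac7A.\tag{10}$$

*The two laws must be far apart.* Until its first incorrect input, a controller sees independent uniform tags. Its risk in $\mathcal S_\theta$ is therefore $\rho+\gamma(h-\mathbb E[G\mid\theta])$, where $G$ is computed with $t_0=0$ from the inputs it produces on such tags. Success requires $\mathbb E[G\mid\theta]\ge3h/4\ge15$. By (10) and Markov's inequality, a fixed controller succeeds for at most a quarter of the keys.

So the failure event has probability at least $3/4$ under $\mathbb P_0$, and at most $\beta$ under $\mathbb P_1$. By the data-processing inequality,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\ge\tfrac34\log(1/\beta)-\log2\ge\tfrac14\log(1/\beta).\tag{11}$$

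*Information in the observations.* Tags have the same law in both models. The only other random observations are the results of the draws made when leaving layer $h$. Such a result is first revealed when a descendant of that draw leaves layer $H-1$. This takes a chain of $H-h\ge h$ transitions, and the chains of different draws are disjoint. Hence at most $\hat N/h$ results are revealed.

The ancestry of a revealed draw starts at a new state in some layer $t_0\le h$. Its label in layer $h$ is $t_0$ under $\mathcal S_0$ and $t_0+G$ under $\mathcal S_\theta$, where $G$ is computed from the inputs along that ancestry. The two Bernoulli parameters differ by $\gamma G$ and lie in $[\rho,1/2]$. Their divergence is thus at most $2\gamma^2G^2/\rho$.

Under $\mathbb P_0$, these inputs are independent of $\theta$. The chain rule and (10) give
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac{\hat N}h\cdot\frac{2\gamma^2}\rho\cdot\frac7A=\frac{224\,\hat N\epsilon^2}{A\rho h^3}.$$
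Combining this with (11) and $h^3\ge H^3/9$ proves the theorem. ∎

### 6.3 Necessity of the Setting

**Proposition 1.** Let $\beta<1/2$, and consider the systems for which $\mathcal M_{2,H}$ contains a certificate of level $0$. The following hold for methods that must succeed with confidence $1-\beta$ on all of them.

(a) For $H=2$, no method that fixes its state-input pairs in advance achieves risk below $1/2$, whatever $\hat N$ is.

(b) For $H\ge2$, a method that starts only from samples of $\nu$ or from states it has observed needs $\hat N\ge2^{H-2}$ to achieve risk below $1/2$.

(c) For $H=2$, no method returns a $b$ with $R_\nu(\mu_b)<1/2$, whatever $\hat N$ is.

Part (a) covers datasets of the form used in [2]. The next result, a version of the familiar combination lock, shows that Corollary 1 has no analogue for barrier certificates.

**Proposition 2.** For every $n$ there is a family of $3$-Lipschitz deterministic systems with $n+2$ states, one input and $H=n+1$, with the following properties. Each system has a time-varying quadratic control barrier certificate proving risk $0$ from the origin. Achieving risk below $1/2$ on all of them with confidence above $1/2$ requires $\hat N\ge2^{n-1}$.

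Both proofs are in the appendix.

## 7 Case Studies

### 7.1 A high-dimensional system with an unknown lossless coupling

Let $\mathsf g$ be the standard Gaussian measure on $\mathbb R^n$. Consider
$$x(t+1)=a\,\Psi\big(u-\tanh(\theta^\top x),\,x_2,\dots,x_n\big)+\sqrt{1-a^2}\,w,\qquad w\sim\mathsf g,$$
with scalar input $u$ and initial distribution $\mathsf g$. The parameters $a\in[0,1]$ and $\|\theta\|\le1$ are unknown. The map $\Psi$ is also unknown and may be discontinuous. We only assume that it preserves $\mathsf g$, as does every map that preserves both norm and volume. Suppose that $(H+1)\mathsf g(X_u)\le\rho_0$ for some $\rho_0\in(0,1]$.

Let $\mu_b$ be the time-invariant flow whose state marginal is the restriction of $\mathsf g$ to $X_s$, and whose input law is $\mathcal N(\tanh(b^\top x),1)$. For $b=\theta$ we have $\lambda_t\le\mathsf g$, so $R_{\mathsf g}(\mu_\theta)\le\rho_0$.

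Changing $b$ leaves the state marginal fixed. It moves each $\lambda_{t+1}$ by at most $\|b-\theta\|$ in total variation distance. Hence a net of the unit ball with at most $(3H/\rho_0)^n$ points contains a certificate of level $2\rho_0$. The envelope has mass at most $1+2/\sqrt{2\pi}<2$.

Theorem 3 with $\alpha=1$ gives, with confidence $1-\beta$,
$$r_{\mathsf g}(\bar\pi)\le4\rho_0+\frac{48H^2\big(n\log(3H/\rho_0)+\log(4/\beta^2)\big)}N .$$
Thus $\tilde O(nH^3/\rho_0)$ transitions give risk at most $5\rho_0$.

### 7.2 A discontinuous drift with additive noise

Let $x(t+1)=f_a(x,u)+w$ on $\mathbb R^n$, with $f_a$ merely measurable. Let $w$ be the sum of an $\mathcal N(0,\varsigma^2I)$ vector, with known $\varsigma>0$, and an independent vector of unknown law. Let $X_s$ and $U$ be bounded with nonempty interior, and let $\|x\|\le\bar x$ on $X_s$.

Let $\mathcal I$ contain all convolutions of a probability measure with $\mathcal N(0,\varsigma^2I)$. This includes the successor law of every state-input pair. As a benchmark, take all controllers whose input densities are polynomials in $(x,u)$ of degree at most $k'$.

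For any such controller and any $\nu\in\mathcal I$, the state density of the flow in Theorem 1 is the restriction to $X_s$ of a Gaussian convolution $p$. For $x\in X_s$, the function $s\mapsto p(sx)$ is entire. On $|s|\le2$ it is bounded by $c:=(2\pi\varsigma^2)^{-n/2}e^{2\bar x^2/\varsigma^2}$. By Cauchy's estimate, the Taylor polynomial of $p$ of degree $k$ has error at most $c2^{-k}$ on $X_s$. Adding $c2^{-k}$ makes it nonnegative there.

Take as the template all $H$-tuples of polynomials of degree at most $k+k'$ that are nonnegative on $X_s\times U$ and have mass at most $2$. By (2), for $k=O(\log(H/\epsilon))$ it contains a flow whose value $R_\nu$ is within $\epsilon/6$ of each benchmark risk.

For $\epsilon\le1$, Corollary 2 with $\alpha=\epsilon/3$ then yields one mixture whose risk exceeds the best benchmark risk by at most $\epsilon$, for every $\nu\in\mathcal I$. The number of transitions is $H^5\epsilon^{-2}$ times a polynomial in $\log(H/(\epsilon\beta))$. This polynomial depends on $n$, $m$, $k'$, $\varsigma$ and the sets, but the exponent of $1/\epsilon$ does not.

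## 8 Conclusion

We showed that a density certificate in a convex template suffices to synthesize a safe controller for an unknown stochastic system, without any regularity of the dynamics. The number of transitions is nearly linear in the number of coefficients, and it is optimal up to logarithmic factors on the templates of Theorem 4. The certificate itself cannot in general be recovered from data, and the algorithm only needs it to exist. The remaining cost of high dimension lies in the choice of the template, which must approximately contain a flow covering a safe closed loop.

## Appendix A: Proof of Proposition 1

Use the labels default and doomed. An incorrect input in any of the layers $0,\dots,H-2$ leads to the doomed label, which is then kept. Doomed states of layer $H-1$ move to the unsafe point. The flow of the key has level $0$. We work in the ideal model with a uniform key.

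The probability that a controller is safe equals the probability that, on independent uniform tags, it produces the first $H-1$ symbols of the key. This probability exceeds $1/2$ for at most one of the $2^{H-1}$ possible strings.

(a) States fixed in advance almost surely have the default label. The data are then independent of the key, so the method succeeds with probability at most $1/2$.

(b) Couple the run with a run on the system in which every input is incorrect. The two agree unless some chain of transitions from layer $0$ spells the first $H-1$ symbols of the key. The comparison run tries at most $\hat N$ strings, and its output succeeds for at most one more. Hence $1/2<(\hat N+1)2^{-(H-1)}$, which gives $\hat N\ge2^{H-2}$.

(c) Modify the system so that doomed states also move to layer $H$. The data are then independent of the key. The mass sent to doomed tags is singular with respect to every flow in the template. Adding it to the uncovered initial mass gives $R_\nu(\mu_b)\ge1-b_{0,\theta_0}$. Since $b_{0,1}+b_{0,2}\le1$, the right side is below $1/2$ for at most one value of $\theta_0$. ∎

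## Appendix B: Proof of Proposition 2

Let the state be $(x,\tau,y)\in\mathbb R^n\times\mathbb R\times\mathbb R$, let $u\in[-1,1]$, and let $X_u=\{y\ge1\}$. For $\theta\in\{-1,1\}^n$, set
$$x^+=(x_2,\dots,x_n,u),\qquad\tau^+=\tau+1,\qquad y^+=\min\big\{1,\;2\|x-\theta\|,\;\max(\tau-n+1,0)\big\}.$$
This map is $3$-Lipschitz. Define $B_{n+1}:=y^2$ and, for $0\le t\le n$,
$$B_t:=y^2+4\sum_{i=1}^t(x_{n-t+i}-\theta_i)^2+(n-t)(\tau-t)^2 .$$
These functions are nonnegative, they are at least one on $X_u$, and $B_0(0)=0$.

For $t<n$, the input $u=\theta_{t+1}$ preserves the middle sum, and $(y^+)^2\le(\tau-t)^2$. For $t=n$, we have $(y^+)^2\le4\|x-\theta\|^2$. In both cases $B_{t+1}(x^+,\tau^+,y^+)\le B_t(x,\tau,y)$ at every state. So $(B_t)$ is a control barrier certificate proving risk $0$.

A trajectory from the origin is safe exactly when $\|x(n)-\theta\|<1/2$, and its law up to time $n$ does not depend on $\theta$. A controller therefore has risk below $1/2$ for at most one $\theta$.

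A transition differs from that of the system without the term $2\|x-\theta\|$ only if $\|x-\theta\|<1/2$. For a given $x$, this holds for at most one $\theta$. The coupling used for Proposition 1(b) bounds the success probability for a uniform $\theta$ by $(\hat N+1)2^{-n}$. Hence $\hat N\ge2^{n-1}$. ∎
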